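# Confidence Sets for Spectral Projectors: Coverage Error of Order 1/n for Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spectral projector of a covariance matrix $\Sigma$ is estimated from $n$ independent identically distributed centered vectors in $\mathbb R^p$. Naumov, Spokoiny, and Ulyanov constructed a bootstrap confidence set for it. For Gaussian data they bounded the coverage error by a quantity of order at least $\rho^3n^{-1/2}$, where $\rho$ is comparable to the trace of $\Sigma$ divided by the spectral gap. We prove that, at every fixed level, the same set has coverage error $O(\rho^3/n)$, uniformly in $p$. The distribution need not be Gaussian, symmetric, or smooth, and it may be discrete. We assume that the projector has bounded rank, that the sixteenth moments of the one-dimensional marginals are bounded in terms of the gap, and that sixty eigenvalues of the limiting covariance operator are bounded away from zero. For Efron's bootstrap the bound is $O(\rho^4/n)$.

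Let $X,X_1,\dots,X_n$ be independent identically distributed (i.i.d.) random vectors in $\mathbb R^p$ with $\mathbb EX=0$. Put
$$\Sigma\overset{\rm def}=\mathbb E XX^\top,\qquad \hat\Sigma\overset{\rm def}=\frac1n\sum_{i=1}^nX_iX_i^\top .$$
In principal component analysis, a spectral projector $\mathbf P$ of $\Sigma$ is estimated by the corresponding projector $\hat{\mathbf P}$ of $\hat\Sigma$. We study confidence sets for $\mathbf P$ based on the statistic $n\|\hat{\mathbf P}-\mathbf P\|_2^2$. Throughout, $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ denote the operator, Frobenius, and nuclear norms of a matrix.

For Gaussian samples, a normal approximation for this statistic was obtained in [1]. In [2, 3] its quantiles were estimated by a weighted bootstrap, and the coverage error was bounded, again for Gaussian samples. Resampling tests based on another norm were studied in [4]. Jirak and Wahl [5] obtained limit theorems and bootstrap approximations under conditions on the Karhunen–Loève coefficients, with bounds in terms of the relative rank. None of these bounds decreases faster than $n^{-1/2}$.

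A faster rate is to be expected. In fixed dimension and under Cramér's condition, symmetric bootstrap regions typically have coverage error $O(n^{-1})$; see [6]. Without that condition, the rate $n^{-1}$ is known for quadratic forms of sums of independent vectors [7, 8], and a dimension-free bound for balls was recently proved in [9]. Those theorems compare an exact quadratic form with a nonrandom threshold. In our problem the cubic term of the statistic and the fluctuation of the bootstrap quantile both have order $n^{-1/2}$, so neither can be treated as a remainder. The obstacle created by a cubic term for discrete data is discussed in [10].

We now fix the notation. Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\mathbf u_j$. For a nonempty proper subset $\mathcal J$ of $\{1,\dots,p\}$, put
$$\mathbf P\overset{\rm def}=\sum_{j\in\mathcal J}\mathbf u_j\mathbf u_j^\top,\qquad \bar g\overset{\rm def}=\min_{j\in\mathcal J,\,k\notin\mathcal J}|\sigma_j-\sigma_k|,$$
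and suppose that $\bar g>0$. In [2], $\mathcal J$ is the index set of one eigenvalue. The bootstrap version of $\hat\Sigma$ is
$$\Sigma^\circ\overset{\rm def}=\frac1n\sum_{i=1}^n\omega_iX_iX_i^\top,$$
where the weights $\omega_i$ are independent of the data. The projectors $\hat{\mathbf P}$ and $\mathbf P^\circ$ are built from the eigenvectors of $\hat\Sigma$ and $\Sigma^\circ$ with indices in $\mathcal J$. Ties are resolved by any measurable rule. With $\mathbb P^\circ$ denoting probability given the data, define
$$\gamma_\alpha^\circ\overset{\rm def}=\inf\{\gamma>0:\ \mathbb P^\circ(n\|\mathbf P^\circ-\hat{\mathbf P}\|_2^2>\gamma)\le\alpha\}.\tag{1}$$
The confidence set consists of the projectors $\mathbf P'$ with $n\|\mathbf P'-\hat{\mathbf P}\|_2^2\le\gamma^\circ_\alpha$.

The limiting distribution is determined by
$$Y\overset{\rm def}=\sum_{j\in\mathcal J,\,k\notin\mathcal J}\frac{\langle X,\mathbf u_j\rangle\langle X,\mathbf u_k\rangle}{\sigma_j-\sigma_k}(\mathbf u_j\mathbf u_k^\top+\mathbf u_k\mathbf u_j^\top),\qquad \Gamma\overset{\rm def}=\mathbb E\,Y\otimes Y .$$
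Let $\lambda_1(\Gamma)\ge\lambda_2(\Gamma)\ge\dots$ be the eigenvalues of $\Gamma$. If the variables $\langle X,\mathbf u_j\rangle$ are independent, the nonzero eigenvalues are the nonzero numbers $2\sigma_j\sigma_k/(\sigma_j-\sigma_k)^2$, as for the matrix $\Gamma_r$ in [2]. The effective dimension is measured by
$$\rho\overset{\rm def}=(\mathbb E\|X\|^{16})^{1/8}/\bar g\ \ge 1 .$$

**Theorem 1.** *Suppose that, for some $K\ge2$,*
$$|\mathcal J|\le K,\qquad \sup_{\|u\|=1}(\mathbb E\langle X,u\rangle^{16})^{1/8}\le K\bar g,\qquad \lambda_{60}(\Gamma)\ge 1/K.\tag{2}$$
*Let the weights be i.i.d. $\mathcal N(1,1)$. Then, for all $n$, $p$, and $0<\alpha\le1-1/K$,*
$$\big|\alpha-\mathbb P(n\|\hat{\mathbf P}-\mathbf P\|_2^2>\gamma_\alpha^\circ)\big|\le C(K)\,\ln^2(e/\alpha)\,\frac{\rho^3}{n}.\tag{3}$$
*For Efron's multinomial weights, (3) holds with $\rho^4$ in place of $\rho^3$.*

In particular, the error at a fixed level is $O(1/n)$ for every fixed distribution with $\mathbb E\|X\|^{16}<\infty$, $\bar g>0$, and $\operatorname{Rank}\Gamma\ge60$.

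Suppose that the $L_{16}$ and $L_2$ norms of the marginals are equivalent, as they are for Gaussian data. Then $\rho\asymp\operatorname{Tr}\Sigma/\bar g$, and the second condition in (2) means that $\|\Sigma\|/\bar g$ is bounded. For Gaussian data satisfying (2), the bound in [2] is at least of order $\rho^3(\ln^3n/n)^{1/2}$. Thus (3) gains a factor $n^{1/2}\ln^{3/2}n$, and it tends to zero for $\rho=o(n^{1/3})$ instead of only for $\rho$ below $n^{1/6}$.

Theorem 1 does not cover every case treated in [2, 5]. Those papers need fewer nonzero eigenvalues of $\Gamma$ and track small gaps explicitly, and [5] allows fewer moments. We do not claim that the numbers 16 and 60 or the power of $\rho$ are optimal.

Some condition on the rank of $\Gamma$ is necessary. Take $X=(2\xi,\xi')$ with independent random signs $\xi,\xi'$, and $\mathcal J=\{1\}$. The coverage event then depends only on $\sum_i\xi_i\xi_i'$. Apart from a total mass of at most $1/16$, the atoms of this sum are at least $cn^{-1/2}$. Hence, on $[1/4,1/2]$, the rejection probability as a function of $\alpha$ either increases by at most $1/16$ or has a jump of at least $cn^{-1/2}$. In both cases the error is at least $c'n^{-1/2}$ at some level.

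Theorem 1 is derived from the following estimate for a quadratic form with a small odd perturbation. We apply it twice: given the data, and to the difference between the statistic and its bootstrap quantile. Write $F_\Gamma$ for the distribution function of $\|\xi\|^2$, where $\xi\sim\mathcal N(0,\Gamma)$.

**Theorem 2.** *Let $\mathcal H$ be a finite-dimensional Euclidean space with norm $\|\cdot\|$. Let $|\cdot|$ be a second Euclidean norm such that $\|w\|\le\sqrt\rho\,|w|$ for some $\rho\ge1$. Let $Z,Z_1,\dots,Z_n$ be i.i.d. centered vectors in $\mathcal H$ with*
$$\mathbb E|Z|^4\le K,\qquad \mathbb E\langle Z,u\rangle^4\le K\|u\|^4\quad(u\in\mathcal H),\tag{4}$$
*and put $W=n^{-1/2}\sum Z_i$. Let $L$ be a linear map into a Euclidean space, and suppose that $\Gamma=\operatorname{Cov}(LZ)$ satisfies $\lambda_{60}(\Gamma)\ge1/K$. Let*
$$\Psi(w)=\langle v,w\rangle+\rho^{-1}\Theta(w,w,w),$$
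*where $\Theta$ is a symmetric trilinear form. Assume that $L$, $v$, and $\Theta$ have norms at most $K$ with respect to $\|\cdot\|$. Let $\varepsilon\ge(\rho^3/n)^{1/2}$. If a random variable $T$ satisfies*
$$\big|T-\|LW\|^2-\varepsilon\Psi(W)\big|\le K\varepsilon^2(1+|W|^4)\tag{5}$$
*with probability at least $1-K\varepsilon^2$, then*
$$\sup_x|\mathbb P(T\le x)-F_\Gamma(x)|\le C(K)\varepsilon^2 .$$

The proof uses several known ideas. Symmetrization of characteristic functions, also in the presence of polynomial factors, goes back to Götze [11]. The multiplicative inequality and its use in integrating over high frequencies are due to Bentkus and Götze [7]. The Cauchy–Schwarz inequality for box norms is that of Gowers [12]. The additional step is Lemma 4, which localizes symmetrization to a thin neighborhood of a level set. It allows the multiplicative inequality to be applied to a small group of summands, in which the statistic is almost quadratic.

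Below, constants in $\lesssim$ and $\asymp$ depend only on $K$ and on the exponent $k$, when one is present. We use two results of [13]. With $\varkappa(\Gamma)=(\sum_{j\ge2}\lambda_j^2(\Gamma))^{-1/2}$,
$$\sup_xF_\Gamma'(x)\le C\varkappa(\Gamma),\qquad \sup_x|F_\Gamma(x)-F_{\Gamma'}(x)|\le C(\varkappa(\Gamma)+\varkappa(\Gamma'))\|\Gamma-\Gamma'\|_1.\tag{6}$$

## PROOF OF THEOREM 1

Rescale so that $\bar g=1$. We may assume that $\rho^3/n$ is small, since otherwise (3) is trivial.

### Gaussian quantiles

Define $q_\beta(\Gamma)$ by $F_\Gamma(q_\beta(\Gamma))=1-\beta$. For a symmetric operator $\Delta$, put
$$[\Delta]=|\operatorname{Tr}\Delta|+\sup\{\operatorname{Tr}(B\Delta):\|B\|\le1,\ \|B\|_2\le\sqrt\rho\}.$$
Then
$$\|\Delta\|_2\le[\Delta]\le\min\big(2\|\Delta\|_1,\ |\operatorname{Tr}\Delta|+\sqrt\rho\|\Delta\|_2\big).$$

**Lemma 1.** *Suppose that the operators $\Gamma+s\Delta$, $0\le s\le1$, are nonnegative and have $\lambda_1\lesssim1$, $\lambda_{60}\gtrsim1$, and trace $\lesssim\rho$. Let $0<\beta\le1-1/(2K)$ and $\ell=\ln(e/\beta)$. There is a linear functional $\mathcal L$, depending only on $\Gamma$ and $\beta$, such that $|\mathcal L(\cdot)|\lesssim\ell[\cdot]$ and*
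$$|q_\beta(\Gamma+\Delta)-q_\beta(\Gamma)-\mathcal L(\Delta)|\lesssim\ell^2[\Delta]^2.\tag{7}$$

**Proof.** Fix a point of the segment, call it $\Gamma$, and work in its eigenbasis. Let $F$, $f$, and $\phi$ be the distribution function, density, and characteristic function of $\sum\lambda_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables. Note that $|\phi(t)|\lesssim(1+|t|)^{-30}$. Put $q=q_\beta(\Gamma)$ and $r_j=(1-2it\lambda_j)^{-1}$.

The first two derivatives of $\phi$ in the direction $\Delta$ are
$$it\phi\sum_j\Delta_{jj}r_j,\qquad (it)^2\phi\Big\{\Big(\sum_j\Delta_{jj}r_j\Big)^2+2\sum_{j,k}\Delta_{jk}^2r_jr_k\Big\}.$$
Here
$$\sum_j\Delta_{jj}r_j=\operatorname{Tr}\Delta+2it\sum_j\lambda_j\Delta_{jj}r_j,\qquad \sum_j\lambda_j|\Delta_{jj}|\lesssim[\Delta].$$
For a list $I$ of at most two indices, let $f_I$ be the density with characteristic function $\phi\prod_{j\in I}r_j$. Consider a partial derivative of $F_{\Gamma+s\Delta}(x)$ of total order one or two and of order $a$ in $s$. By Fourier inversion, it is a linear combination of the $f_I^{(b)}$ with $|I|\le a$ and $b\le3$. The absolute sum of the coefficients is $\lesssim[\Delta]^a$. It therefore suffices to prove
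$$|f_I^{(b)}(q)|\lesssim\ell^{|I|}f(q).\tag{8}$$
Indeed, implicit differentiation then bounds the first two derivatives of the quantile by $C\ell[\Delta]$ and $C\ell^2[\Delta]^2$.

By Prékopa's theorem, $F(y^2)$ is log-concave in $y>0$. Since it is increasing, $F$ is log-concave as well. Thus $f/F$ is nonincreasing, and $f(q+1)\lesssim f(q)$. Chebyshev's inequality gives $q_{\beta/2}-q\lesssim\beta^{-1/2}\|\Gamma\|_2$. Hence
$$f(q)\ge F(q)\frac{\ln F(q_{\beta/2})-\ln F(q)}{q_{\beta/2}-q}\gtrsim\frac{\beta^{3/2}}{\|\Gamma\|_2}.$$

Gamma distributions are self-decomposable. Consequently, $f_I$ is the convolution of a probability measure with the density $f_0(y)=c\,y_+^4e^{-y/(2\lambda_{10})}$ of $\lambda_{10}\chi^2_{10}$. For $b\le3$ we have $|f_0^{(b)}(y)|\lesssim f_0(y+1)$, and so $|f_I^{(b)}(q)|\lesssim f_I(q+1)$.

Finally, $f_I(y)\,dy$ is at most $\mathbb E[\prod_{j\in I}\xi_j^2;\ \sum\lambda_j\xi_j^2\in dy]$. Split this expectation according to whether $\max_{j\in I}\xi_j^2\le6\ell$. On the complement, apply (6) to the sum with the indices in $I$ removed. This gives
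$$f_I(q+1)\lesssim\ell^{|I|}f(q+1)+e^{-3\ell/2}/\|\Gamma\|_2\lesssim\ell^{|I|}f(q),$$
which proves (8). ∎

### Perturbation and moment bounds

Equip the symmetric matrices with the Euclidean norm
$$\|E\|_*^2=\|\mathbf PE\|_2^2+\|E\|_2^2/\rho .$$
Let $\mathsf P(E)$ be the projector of $\Sigma+E$ with index set $\mathcal J$, and put $R_z=(z-\Sigma)^{-1}$. For small $\|E\|$,
$$\mathsf P(E)=\sum_{k\ge0}\frac1{2\pi i}\oint(R_zE)^kR_z\,dz .$$
The contour is the boundary of the union of the discs of radius $1/2$ centered at $\sigma_j$, $j\in\mathcal J$. It has length $\lesssim1$, and $\|R_z\|\le2$ on it.

Write each resolvent as $\mathbf PR_z+(I-\mathbf P)R_z$. The product containing no factor $\mathbf PR_z$ integrates to zero. In every other product, one factor $E$ is adjacent to $\mathbf P$. Since $\|E\|\le\sqrt\rho\|E\|_*$, the $k$-linear term has norm at most $C^k\rho^{(k-1)/2}$ as a map from $\|\cdot\|_*$ to $\|\cdot\|_2$. Hence, for a small constant $c$,
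$$\|D^k\mathsf P(E)\|\lesssim\rho^{(k-1)/2},\qquad k=1,2,3,\quad \|E\|_*\le2c/\sqrt\rho.\tag{9}$$
If $\|E\|_*$ and $\|w\|_*/\sqrt n$ are at most $c/\sqrt\rho$, Taylor's formula gives
$$n\|\mathsf P(E+w/\sqrt n)-\mathsf P(E)\|_2^2=\|D\mathsf P(E)w\|_2^2+\frac{\langle D\mathsf P(E)w,D^2\mathsf P(E)[w,w]\rangle}{\sqrt n}+O\Big(\frac{\rho\|w\|_*^4}n\Big).\tag{10}$$
Put $\varepsilon_0=(\rho^3/n)^{1/2}$ and $|w|=\|w\|_*/\sqrt\rho$. Then (10) has the form (5) with $\varepsilon=\varepsilon_0$ and $v=0$.

Let $A=XX^\top$, $A_i=X_iX_i^\top$, and $L=D\mathsf P(0)$, so that $LA=Y$. By (2) and Minkowski's inequality, the $L_{16}$ norm of $\|BX\|$ is $\lesssim\min(\|B\|_2,\sqrt\rho\|B\|)$ for every matrix $B$. We also have
$$\|A\|_*\le\|\mathbf PX\|\|X\|+\|X\|^2/\sqrt\rho,\qquad \langle A,u\rangle_*=X^\top\mathbf PuX+X^\top uX/\rho .$$
Hölder's inequality therefore yields
$$\mathbb E\|A\|_*^8\lesssim\rho^4,\qquad \mathbb E\langle A,u\rangle_*^4\lesssim\|u\|_*^4.\tag{11}$$

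Let $A'=X'X'^\top$ be an independent copy of $A$. By the contour formula, $\|D^2\mathsf P(0)[A,A']\|_2$ is bounded by an integral of finitely many products
$$\|B_0X\|\,|X^\top B_1X'|\,\|B_2X'\| .$$
Here $\|B_l\|\le2$, and at least one $B_l$ has rank at most $K$. In $L_{12}$, the corresponding factor is $\lesssim1$ and the other two are $\lesssim\sqrt\rho$. Thus
$$\mathbb E\|D^2\mathsf P(0)[A,A']\|_2^4\lesssim\rho^4.\tag{12}$$

### The bootstrap world

Put $\hat E=\hat\Sigma-\Sigma$. Define the operators $M=\mathbb E\,A\otimes A$ and $\hat M=n^{-1}\sum A_i\otimes A_i$ with respect to $\langle\cdot,\cdot\rangle_*$. Then $\|M\|\lesssim1$, $\operatorname{Tr}M\lesssim\rho$, and $\Gamma=LML^*$. Let $\Omega$ be the event
$$\sqrt\rho\|\hat E\|_*\le c,\qquad \|\hat M-M\|_2\le c,\qquad \operatorname{Tr}\hat M\le\operatorname{Tr}M+\rho .$$
By (11) and Chebyshev's inequality, $\mathbb P(\Omega^c)\lesssim\rho^2/n$.

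On $\Omega$, put $\hat L=D\mathsf P(\hat E)$ and $\hat\Gamma=\hat L\hat M\hat L^*$. By (9), $\|\hat\Gamma-\Gamma\|\lesssim c$. For small $c$, the segment from $\Gamma$ to $\hat\Gamma$ therefore satisfies the assumptions of Lemma 1.

Given the data, $W^\circ=\sqrt n(\Sigma^\circ-\hat\Sigma)$ has distribution $\mathcal N(0,\hat M)$. It is thus distributed as a normalized sum of $n$ such vectors, and on $\Omega$ these satisfy (4). Moreover, $\mathbb P^\circ(\|W^\circ\|_*>c\sqrt{n/\rho})\lesssim\rho^2/n$. By (10) and Theorem 2, on $\Omega$,
$$\sup_x\big|\mathbb P^\circ(n\|\mathbf P^\circ-\hat{\mathbf P}\|_2^2\le x)-F_{\hat\Gamma}(x)\big|\le\delta\overset{\rm def}=C\varepsilon_0^2 .$$
For $\alpha\ge2\delta$ this implies
$$q_{\alpha+\delta}(\hat\Gamma)\le\gamma_\alpha^\circ\le q_{\alpha-\delta}(\hat\Gamma)\qquad\text{on }\Omega.\tag{13}$$

### The sample world

Write $L_E=D^2\mathsf P(0)[E,\cdot]$. Define
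$$\Xi=Y\otimes Y-\Gamma+L_{A-\Sigma}ML^*+LML_{A-\Sigma}^*,$$
and define the random symmetric matrix $b$ by $\langle E,b\rangle_*=\langle L_EA,Y\rangle$ for all $E$.

Let $V=L_EA'$ and $Y'=LA'$. The operator $L_EML^*=\mathbb E\,V\otimes Y'$ satisfies
$$|\operatorname{Tr}L_EML^*|\le(\operatorname{Tr}\Gamma\cdot\mathbb E\|V\|_2^2)^{1/2},\qquad \|L_EML^*\|_2\le(\|\Gamma\|\,\mathbb E\|V\|_2^2)^{1/2}.$$
By (11) and (12), the $L_4$ norm of $((\operatorname{Tr}\Xi)^2+\rho\|\Xi\|_2^2)^{1/2}$ is therefore $\lesssim\rho^{3/2}$. By (9), $\|b\|_*\lesssim\sqrt\rho\|A\|_*^2$.

Consider the centered vector
$$Z=\big(A-\Sigma,\ \rho^{-3/2}\Xi,\ \rho^{-1}(A\otimes A-M),\ \rho^{-3/2}(b-\mathbb Eb)\big).$$
Its four components are measured in the norms $\|\cdot\|_*$, $((\operatorname{Tr}\cdot)^2+\rho\|\cdot\|_2^2)^{1/2}$, $\|\cdot\|_2$, and $\|\cdot\|_*$, respectively. Let $\|z\|^2$ be the sum of the squares of these norms. Let $|z|^2$ be the same sum with the first term divided by $\rho$. Then (4) holds. Denote the normalized sum of the $Z_i$ by $W=(W_1,\dots,W_4)$. In particular, $\|\hat E\|_*\le\sqrt{\rho/n}\,|W|$.

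On $\Omega$, (9) gives $\hat L=L+L_{\hat E}+O(\rho\|\hat E\|_*^2)$. Hence $\hat\Gamma$ differs from
$$L\hat ML^*+L_{\hat E}\hat ML^*+L\hat ML_{\hat E}^*$$
by at most $C\rho\|\hat E\|_*^2\operatorname{Tr}\hat M\lesssim\varepsilon_0^2|W|^2$ in the nuclear norm.

Next replace $\hat M$ by $M$ in the last two terms. The error operator $L_{\hat E}(\hat M-M)L^*$ has Frobenius norm $\lesssim\rho^2|W|^2/n$. Its trace equals $\langle\hat E,\rho^{3/2}n^{-1/2}W_4\rangle_*$ and obeys the same bound. Consequently,
$$[\hat\Gamma-\Gamma-\varepsilon_0W_2]\lesssim\varepsilon_0^2|W|^2\qquad\text{on }\Omega.\tag{14}$$

Take $\beta=\alpha\pm\delta$, and on $\Omega$ put
$$T=n\|\hat{\mathbf P}-\mathbf P\|_2^2-q_\beta(\hat\Gamma)+q_\beta(\Gamma).$$
By (7), (10), and (14), $T$ satisfies (5) with $\varepsilon=\ln(e/\alpha)\varepsilon_0$. Its quadratic part is $\|LW_1\|_2^2$, and its linear part is $-\varepsilon_0\mathcal L(W_2)$. Theorem 2 gives
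$$\mathbb P\big(n\|\hat{\mathbf P}-\mathbf P\|_2^2>q_\beta(\hat\Gamma),\ \Omega\big)=\beta+O(\varepsilon^2).$$
Together with (13), this proves (3) for $\alpha\ge2\delta$. For smaller $\alpha$, use $\gamma^\circ_\alpha\ge\gamma^\circ_{2\delta}$ and the result at level $2\delta$.

For Efron's weights, $W^\circ$ is a normalized sum of i.i.d. vectors uniform on $\{A_i-\hat\Sigma\}$. Scale invariance of projectors gives $\hat L\hat\Sigma=0$, so the covariance of $\hat LW^\circ$ is again $\hat\Gamma$. Add to $\Omega$ the conditions
$$\Big\|n^{-1}\sum A_i^{\otimes4}-\mathbb EA^{\otimes4}\Big\|_2\le1,\qquad n^{-1}\sum\|A_i\|_*^4\le\mathbb E\|A\|_*^4+\rho^2 .$$
They imply (4) in the bootstrap world. By (11), they fail with probability $\lesssim\rho^4/n$. The rest of the proof applies with $\varepsilon=\ln(e/\alpha)\rho^2/\sqrt n$. ∎

## PROOF OF THEOREM 2

Put $N=\varepsilon^{-2}$ and $N_1=\rho N$, so that $N_1\le n/\rho^2$. We may assume that $N$ is large. Let $Q(w)=\|Lw\|^2$, and let $\phi_\Gamma$ be the characteristic function of $F_\Gamma$. We write $\xi\prec a$ if $(\mathbb E|\xi|^k)^{1/k}\lesssim a$ for every $k$. All polynomials below have bounded degree.

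### Truncation

Replace $Z$ by $Z\mathbf 1\{|Z|\le\sqrt{n/\rho}\}$ and center it again. Outside an event of probability $\lesssim\rho^2/n$, this shifts $W$ by a fixed vector of $|\cdot|$-norm $\lesssim\rho^{3/2}/n$. Such a shift preserves (5) with a larger constant. The operator $\Gamma$ changes by $O(\rho^2/n)$ in the nuclear norm, which is admissible by (6).

Now bound $T$ above and below using (5). It remains to treat the case $|Z|\le2\sqrt{n/\rho}$ and $T=\Phi(W)$, where
$$\Phi=Q+R,\qquad R(w)=\varepsilon\Psi(w)+c_0\varepsilon^2(1+|w|^4),\qquad |c_0|\lesssim1 .$$

A *hybrid sum* is a sum $S$ of at most $n$ independent vectors $z_i$. Each $z_i$ is distributed either as $Z/\sqrt n$ or as the centered Gaussian vector with the same covariance. We claim that
$$|S|\prec1,\qquad\langle S,u\rangle\prec\|u\|,\qquad\Psi(S)\prec1.\tag{15}$$
The first two bounds follow from Rosenthal's inequality, since the non-Gaussian terms satisfy $\|z_i\|\le2$. The same inequality gives $\sum\|z_i\|^3\prec\rho$.

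For the third bound, put each index into a random set $I$ with probability $2/3$, independently. Comparing coefficients shows that
$$\Theta(S,S,S)=\tfrac{27}2\,\mathbb E_I\Theta(S_I,S_{I^c},S_{I^c})+\sum_i\Theta(z_i,z_i,z_i).$$
Conditionally on $S_{I^c}$, apply the second bound in (15) to $S_I$. This shows that the right-hand side is $\prec\rho$.

### Symmetrization

Fix a large constant $B$. Let $\zeta$ be the vector $Z$ conditioned on $|Z|\le B$ and then centered. By (4), $|\zeta|\lesssim1$, the vector $\zeta$ satisfies (4) with another constant, and $\lambda_{60}(\operatorname{Cov}L\zeta)\gtrsim1$.

Among $m$ copies of $Z$, at least half satisfy $|Z_i|\le B$, except with probability $e^{-m/8}$. Given this *splitting event*, the first $\lceil m/2\rceil$ such copies are shifted i.i.d. copies of $\zeta$, independent of the remaining summands. The same construction applies to Gaussian summands.

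A *block of length* $a\le1$ is $n^{-1/2}$ times a sum of $\asymp an$ copies of $\zeta$. When choosing a block, we take $\lfloor an/8\rfloor$ copies. Every subsum $U$ of such a block satisfies
$$|U|\prec\sqrt a,\qquad\text{and}\qquad\langle U,u\rangle\prec\sqrt a\,\|u\|\quad\text{if }a\ge\rho/n.\tag{16}$$

**Lemma 2.** *Let $U,V$ be independent blocks of lengths $a,b$. Let $\psi_1,\psi_2$ be real functions and $\mathcal P,\mathcal R$ real polynomials. These may depend on further random elements independent of the summands of $U$ and $V$. Suppose that $\mathcal P(U',V')\prec1$ and $\mathcal R(U',V')\prec\eta\le1$ for all subsums $U',V'$. Then, for every $k$,*
$$\Big|\mathbb E\,\mathcal P\,e^{i\{2t\langle LU,LV\rangle+\psi_1(U)+\psi_2(V)+\mathcal R\}}\Big|\lesssim(|t|\sqrt{ab})^{-30}+\Big(\frac{t^2\max(a,b)}{N_1}\Big)^k+\eta^k .$$

**Proof.** If $\min(a,b)\lesssim1/n$, the right-hand side is $\gtrsim1$, so we exclude this case.

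First let $\mathcal P=1$ and $\mathcal R=0$. Let $\tilde V$ be the difference of two independent copies of $V$. By the Cauchy–Schwarz inequality, the square of the left-hand side is at most $\mathbb E|\phi_{LU}(2tL\tilde V)|$, where $\phi_{LU}$ is the characteristic function of $LU$.

Let $\Pi$ project onto the first 60 eigenvectors of $\operatorname{Cov}L\zeta$. We have $\|L\zeta\|\lesssim\sqrt\rho$, and $|\cos y|\le1-y^2/3$ for $|y|\le1$. Therefore
$$|\phi_{LU}(y)|\le\exp(-ca\|\Pi y\|^2)\qquad\text{for }\|y\|\le c\sqrt{n/\rho}.\tag{17}$$
The vector $y=2tL\tilde V$ lies outside this range with probability $\lesssim(t^2b\rho^2/n)^{2k}$.

Next,
$$\mathbb E\exp(-ca\|2t\Pi L\tilde V\|^2)=\mathbb E\,\phi_{L\tilde V}(\lambda\xi),$$
where $\lambda\asymp|t|\sqrt a$ and $\xi$ is standard normal in the range of $\Pi$. Apply (17) to $\tilde V$. The last expectation is $\lesssim(t^2ab)^{-30}+(t^2a\rho/n)^{2k}$. Taking square roots proves this case.

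In general, replace $e^{i\mathcal R}$ by its Taylor polynomial, with error $O(\eta^k)$. This leaves a polynomial weight, of degree $d$ say, whose values at subsums are $\prec1$. Every polynomial $\mathcal Q$ of degree at most $d$ satisfies
$$\mathcal Q(x_0+\dots+x_d)=\sum_{I\subsetneq\{0,\dots,d\}}(-1)^{d-|I|}\,\mathcal Q\Big(\sum_{l\in I}x_l\Big).\tag{18}$$
Divide $(U,V)$ into $d+1$ pairs of blocks of comparable lengths. Each term of (18) omits one pair. Condition on everything except this pair and apply the first case. ∎

### Low frequencies

Let $|t|\le t_0\overset{\rm def}=N^{1/20}$ and $e(w)=e^{itQ(w)}$. For a hybrid sum $S$ with at least $n/2$ terms, any polynomial $\mathcal P$, and any fixed $y$,
$$|\mathbb E\,\mathcal P(S)e(S+y)|\lesssim(1+|t|)^{-30}\sum_{S'}\mathbb E|\mathcal P(S')|.\tag{19}$$
Here $S'$ runs over a bounded number of subsums that do not depend on $y$ or on the coefficients of $\mathcal P$. To see this, apply (18) with groups of size $\asymp n$. On its splitting event, an omitted group contains two blocks of length $\asymp1$, and Lemma 2 applies to them.

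We replace the summands by Gaussian ones, one at a time. Put $\delta=\sqrt{\rho/n}$. Let $z$ be a single summand independent of $S$, and let $0\le\theta\le1$. By (4) and (15), for $1\le j\le4$ the $j$th derivatives in $\theta$ of $Q(S+\theta z)$ and $\Psi(S+\theta z)$ have $L_{4/j}$ norm $\lesssim\delta^j$. The $L_4$ norm of $\Psi(S+\theta z)$ is $\lesssim1$. These bounds also hold for subsums of $S$.

Expand $\Psi e$ to second order at each replacement, and bound the remainder by (19) conditionally on $z$. The final Gaussian expectation vanishes because $\Psi e$ is odd. For hybrid sums with at least $n-1$ terms we obtain
$$|\mathbb E\,\Psi(S)e(S)|\lesssim n\delta^3(1+|t|)^{-27}\le\varepsilon(1+|t|)^{-27}.\tag{20}$$

For $e$ itself, expand to third order. The fourth-order remainders sum to $O(n\delta^4|t|(1+|t|)^{-27})$. The third-order term vanishes for a Gaussian summand. For an original summand it equals
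$$\tfrac16\delta^3\,\mathbb E\big[\{(2it)^3\Psi_1(S)+3(2it)^2\Psi_2(S)\}e(S)\big],$$
where
$$\Psi_1(w)=\rho^{-3/2}\mathbb E\langle Lw,LZ\rangle^3,\qquad \Psi_2(w)=\rho^{-3/2}\mathbb E\langle Lw,LZ\rangle\|LZ\|^2 .$$
By (4), both polynomials have the same form as $\Psi$, so (20) applies to them. Hence
$$|\mathbb Ee(W)-\phi_\Gamma(t)|\lesssim\varepsilon^2|t|(1+|t|)^{-25}.$$

Finally, write $e^{itR}=1+itR-t^2R^2/2+O(|tR|^3)$. Use (20) for the term $\varepsilon\Psi$. Use (19) for $R-\varepsilon\Psi$ and $R^2$, which are $\prec\varepsilon^2$ at all subsums. Since $t_0^3\varepsilon\le1$,
$$\int_{|t|\le t_0}|\mathbb Ee^{itT}-\phi_\Gamma(t)|\,\frac{dt}{|t|}\lesssim\frac1N.\tag{21}$$

### A statistic that is quadratic in two blocks

From now on, condition on the splitting event for the whole sample. This changes probabilities by $O(e^{-n/8})$ and the characteristic function by $O(|t|\rho e^{-n/16})$. Both changes are negligible. Until the last paragraph of the proof, assume that $\rho\le N^{1/10}$.

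Put $h=N^{-3/5}$. Write $W=w+U_1+U_2$, where $U_1,U_2$ are blocks of length $h$ and the three terms are independent. The vector $w$ contains two further disjoint blocks of any lengths up to one. We have $|w|\prec1$, and this remains true if any summands of those blocks are removed. Define
$$T'=\Phi(w)+\Phi'(w)[U_1+U_2]+Q(U_1+U_2).$$
The difference $T-T'$ is the second-order Taylor remainder of $R$. Therefore
$$T-T'\prec\varepsilon\sqrt\rho\,h\le N^{-21/20}.$$
It follows that $\mathbb P(|T-T'|>1/N)\lesssim1/N$, and that (21) holds for $f(t)=\mathbb Ee^{itT'}$. By (6), it suffices to prove the theorem for $T'$.

Let $U_l^0=U_l$, and let $U_l^1$ be independent copies. For $\mu,\nu\in\{0,1\}$, denote by $T_{\mu\nu}$ the value of $T'$ at $(w,U_1^\mu,U_2^\nu)$. Write
$$T_{\mu\nu}=\tau_0+\mu\sqrt h\,\tau_1+\nu\sqrt h\,\tau_2+\mu\nu h\,\tau_3 .$$
By (16), $\tau_1,\tau_2,\tau_3\prec\rho$. The variable
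$$\tau_3=2h^{-1}\langle L(U_1^1-U_1),L(U_2^1-U_2)\rangle$$
does not depend on $w$. For an integer $k\ge0$, put $\mathcal P_k=\rho^{-2k}(\tau_1^2+\tau_2^2+\tau_3^2)^k$.

**Lemma 3.** *Let $|s_0|\le N$, $|s_1|,|s_2|\le2h^{-1/2}$, and $s_3\in\mathbb R$. If $\bar s=\max(|s_0|,|s_1|,|s_2|)\ge1$, then*
$$\big|\mathbb E\,\mathcal P_ke^{i\sum_{l=0}^3s_l\tau_l}\big|\lesssim\Lambda^{-30},\qquad\Lambda=\min\{\bar s,\ N^{1/6},\ (N_1/\bar s)^{4/5}\}.\tag{22}$$

**Proof.** Suppose first that $\bar s=|s_0|$. The part of the phase that depends on $w$ is $s_0\{\Phi(w)+\Phi'(w)[\bar U]\}$, where
$$\bar U=U_1+U_2+\frac{s_1(U_1^1-U_1)+s_2(U_2^1-U_2)}{s_0\sqrt h},\qquad|\bar U|\prec1 .$$
Write $w=w_0+V_1+V_2$, with blocks of length $a=\Lambda/\bar s\ge1/N\ge\rho/n$. The terms of the phase containing both blocks form $2s_0\langle LV_1,LV_2\rangle+\mathcal R$.

The cubic terms of $\mathcal R$ are multiples of $s_0\varepsilon\rho^{-1}\Theta(V_1,V_2,y)$, with $y\in\{w_0,\bar U,V_1,V_2\}$. In each of them, one block occurs linearly and is independent of the other two arguments. By (16), these terms are $\prec\bar s\varepsilon a$. The quartic terms are $\prec\bar s\varepsilon^2a$. Thus $\mathcal R\prec\varepsilon\Lambda\le\Lambda^{-2}$, also at subsums. Moreover,
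$$s_0^2a/N_1\le(\bar s/N_1)^{1/5}\le\Lambda^{-1/4}.$$
Lemma 2 gives (22).

Now suppose that $\bar s=|s_1|$; the case of $s_2$ is symmetric. Write $w=w_0+V$, with a block of length $a=(\Lambda/\bar s)^2$, and put $t=s_1/\sqrt h$. The variables $\tau_0,\tau_2$ do not involve $U_1^1$, and $\tau_3$ does not involve $V$. Up to functions of one block only, the phase is therefore
$$2t\langle LV,LU_1^1\rangle+tR'(w)[U_1^1].$$
By (16), the last term is $\prec|s_1|\varepsilon\lesssim N^{-1/5}$. Also $|t|\sqrt{ah}=\Lambda$ and $t^2\max(a,h)\lesssim N^{14/15}$. Lemma 2 applies again. ∎

For $\bar s\le4/h$, the bound (22) is $\lesssim(1+\bar s)^{-30}+N^{-5}$. Apply Esseen's concentration inequality to the positive measure $\mathcal P_k\,d\mathbb P$. For intervals $I,I'$ with $|I|\ge h$ and $|I'|\ge\sqrt h$, it gives
$$\mathbb E\,\mathcal P_k\mathbf 1\{\tau_0\in I\}\lesssim|I|,\qquad\mathbb E\,\mathcal P_k\mathbf 1\{\tau_0\in I,\ \tau_2\in I'\}\lesssim|I||I'|.\tag{23}$$

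### Localization

Put $\varphi(u)=\mathbb Ee^{iu\tau_3}\in[0,1]$ and $\varphi_j=\max_{|u-j|\le1}\varphi(u)$.

**Lemma 4.** *Let $\chi$ be a smooth function supported in $[-1,1]$, with $|\chi^{(k)}|\lesssim1$ for every $k\ge0$. For $x\in\mathbb R$ and $j\in\mathbb Z$, put*
$$G(y)=\int\chi(\theta)e^{i(j+\theta)(y-x)/h}\,d\theta .$$
*Then $|\mathbb EG(T')|\lesssim\rho h\vartheta$, where $\vartheta=\max(\varphi_j^{1/5},N^{-4/5})$.*

**Proof.** Write $G_{\mu\nu}=G(T_{\mu\nu})$ and $\mathcal B=\mathbb E\,G_{00}\bar G_{01}\bar G_{10}G_{11}$. We have
$$|\mathcal B|\lesssim\int_{[-1,1]^4}\Big|\mathbb E\exp\Big(\frac ih\sum_{\mu,\nu}(-1)^{\mu+\nu}(j+\theta_{\mu\nu})T_{\mu\nu}\Big)\Big|\,d\theta .$$
Given $w$, two applications of the Cauchy–Schwarz inequality bound the expectation by $\prod\varphi(j+\theta_{\mu\nu})^{1/4}\le\varphi_j$.

On the other hand, the phase equals $\sum s_l\tau_l$ with
$$s_0=\frac{\theta_{00}-\theta_{01}-\theta_{10}+\theta_{11}}h,\quad s_1=\frac{\theta_{11}-\theta_{10}}{\sqrt h},\quad s_2=\frac{\theta_{11}-\theta_{01}}{\sqrt h},\quad s_3=j+\theta_{11}.$$
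Here $d\theta=h^2ds$, and $s_3$ ranges over an interval of length two. By Lemma 3,
$$|\mathcal B|\lesssim h^2\int_{\mathbb R^3}\min\{\varphi_j,(1+\bar s)^{-30}\}\,ds_0\,ds_1\,ds_2+N^{-5}\lesssim h^2\vartheta^{9/2}.\tag{24}$$

We now pass from $\mathcal B$ to $\mathbb EG_{00}$ by applying the Cauchy–Schwarz inequality on two small events. Put $J=\vartheta^{-1/8}\ge1$ and
$$\mathcal A_1=\{|T_{01}-x|\le2J\rho\sqrt h\},$$
$$\mathcal A_2=\{|T_{10}-x|\le2J\rho\sqrt h,\ \ |T_{11}-T_{10}|\le3J\rho h\}.$$
The pair $(T_{10},T_{11})$ has the same distribution as $(T_{00},T_{01})$. Thus (23) gives $\mathbb P(\mathcal A_1)\lesssim J\rho\sqrt h$ and $\mathbb P(\mathcal A_2)\lesssim J^2\rho^2h$.

Outside $\mathcal A_1$, either $|T_{00}-x|>Jh$ or $|\tau_2|>J\rho$. Outside $\mathcal A_2$, at least one of the following holds:
$$|T_{00}-x|>Jh,\qquad|T_{01}-x|>Jh,\qquad|\tau_1|>J\rho,\qquad|\tau_3|>J\rho .$$
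Integration by parts gives $|G(y)|\lesssim(1+|y-x|/h)^{-k}$. Also $\mathcal P_k\ge J^{2k}$ whenever one of $|\tau_1|,|\tau_2|,|\tau_3|$ exceeds $J\rho$. Divide the ranges of $T_{00}$ and $T_{01}$ into intervals of length $h$ and sum the bounds (23). This yields
$$\mathbb E|G_{00}|\mathbf 1_{\mathcal A_1^c}\lesssim hJ^{-9},\qquad\mathbb E|G_{00}G_{01}|\mathbf 1_{\mathcal A_2^c}\lesssim h^{3/2}J^{-18}.$$

The event $\mathcal A_1$ does not involve $U_2$. Average over $U_2$ first and then apply the Cauchy–Schwarz inequality:
$$|\mathbb EG_{00}|\lesssim\big(J\rho\sqrt h\ \mathbb EG_{00}\bar G_{01}\big)^{1/2}+hJ^{-9}.$$
The event $\mathcal A_2$ does not involve $U_1$, so in the same way
$$\mathbb EG_{00}\bar G_{01}\lesssim(J^2\rho^2h\,\mathcal B)^{1/2}+h^{3/2}J^{-18}.$$
Combining these inequalities with (24), we obtain
$$|\mathbb EG_{00}|\lesssim\rho h(J\vartheta^{9/8}+J^{-8})=2\rho h\vartheta .\qquad∎$$

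### The multiplicative inequality

Put $H=hN_1\ge N^{2/5}$.

**Lemma 5.** $\displaystyle\sum_{\sqrt H<|j|\le2H}\varphi_j^{1/5}/|j|\lesssim1/H.$

**Proof.** We first show that, for $u\neq u'$,
$$\varphi(u)\varphi(u')\lesssim\Lambda^{-30},\qquad\Lambda=\min\{|u-u'|,\ (H/|u-u'|)^{4/5}\}.\tag{25}$$
We may assume that $\Lambda$ is large. Put $t=(u-u')/h$ and $a=\Lambda/|t|\le h$. Let $V_l=U_l^1-U_l$ have summands $\eta_{li}$, and let primes denote independent copies. Then
$$\varphi(u)\varphi(u')=\mathbb E\exp\{2i(u\langle LV_1,LV_2\rangle-u'\langle LV_1',LV_2'\rangle)/h\}.$$

For $i\le an/8$, interchange $\eta_{li}$ and $\eta_{li}'$ independently with probability $1/2$. This preserves the joint distribution. It replaces $V_l,V_l'$ by $A_l+B_l$ and $A_l-B_l$, where
$$B_l=\tfrac12\sum_{i\le an/8}\epsilon_{li}(\eta_{li}-\eta_{li}'),$$
the $\epsilon_{li}$ are independent random signs, and $A_l$ does not depend on the signs.

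Given the $\eta$'s, the phase is $2t\langle LB_1,LB_2\rangle+\psi_1(B_1)+\psi_2(B_2)$. Let $B_2^*$ be $B_2$ with fresh signs. The Cauchy–Schwarz inequality gives
$$(\varphi(u)\varphi(u'))^2\le\mathbb E\prod_{i\le an/8}\big|\cos\langle L(\eta_{1i}-\eta'_{1i}),\,tL(B_2-B_2^*)\rangle\big| .$$
Given $y=tL(B_2-B_2^*)$, the expectation of the product obeys the bound (17). The vector $B_2-B_2^*$ is a sum of $\asymp an$ i.i.d. centered vectors. They have $|\cdot|$-norm $\lesssim n^{-1/2}$, and their covariance is a fixed multiple of that of $\zeta/\sqrt n$. The first part of the proof of Lemma 2 therefore gives
$$\varphi(u)\varphi(u')\lesssim(|t|a)^{-30}+(t^2a/N_1)^k .$$
Since $|t|a=\Lambda$ and $t^2a/N_1\le\Lambda^{-1/4}$, this proves (25).

Fix $0<\delta\le1$ and consider the indices in the sum with $\varphi_j\ge\delta$. For each, choose $u_j$ with $|u_j-j|\le1$ and $\varphi(u_j)\ge\delta$. By (25), any two such points satisfy
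$$|u_j-u_{j'}|\lesssim\delta^{-1/15}\qquad\text{or}\qquad|u_j-u_{j'}|\gtrsim H\delta^{1/12}.$$
Cover $[-3H,3H]$ by intervals of length $cH\delta^{1/12}$. Each interval accounts for $O(\delta^{-1/15})$ indices, so the total number of indices is $\lesssim\delta^{-3/20}$.

Taking $u'=0$ in (25) shows that each such index satisfies $|j|\lesssim\delta^{-1/30}$ or $|j|\gtrsim H\delta^{1/24}$. Since $j^2>H$, both cases give $1/|j|\lesssim\delta^{-1/24}/H$. Thus the indices with $\delta\le\varphi_j<2\delta$ contribute at most
$$CH^{-1}\delta^{1/5-3/20-1/24}=CH^{-1}\delta^{1/120}.$$
Summing over dyadic $\delta$ proves the lemma. ∎

### Completion of the proof

Let $\kappa$ be a fixed infinitely differentiable characteristic function supported in $[-1,1]$. By Esseen's smoothing lemma and (6),
$$\sup_x|\mathbb P(T'\le x)-F_\Gamma(x)|\lesssim\frac1N+\sup_x\Big|\int e^{-itx}\frac{f(t)-\phi_\Gamma(t)}t\,\kappa(t/N)\,dt\Big|.\tag{26}$$
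The range $|t|\le t_0$ is covered by (21). The integral of $|\phi_\Gamma(t)/t|$ over $|t|>t_0$ is $\lesssim N^{-3/2}$.

Insert a smooth partition of unity $\sum_j\chi_0(ht-j)=1$, with $\chi_0\ge0$ supported in $[-1,1]$. The terms with $|j|\le\sqrt H$ involve only $|t|\le2N_1/\sqrt H$. For such $t$ with $t_0\le|t|\le N$, Lemma 3 gives $|f(t)|\lesssim N^{-3/2}$. Their contribution is $\lesssim N^{-3/2}\ln N$.

The remaining nonzero terms have $\sqrt H<|j|\le2H$. For each of them, the integral containing $f$ equals $j^{-1}\mathbb EG(T')$, with $G$ as in Lemma 4 and
$$\chi(\theta)=\chi_0(\theta)\,\kappa\Big(\frac{j+\theta}{hN}\Big)\frac j{j+\theta}.$$
By Lemmas 4 and 5, these terms sum to at most
$$C\rho h\big(H^{-1}+N^{-4/5}\ln N\big)\lesssim1/N .$$
This proves the theorem when $\rho\le N^{1/10}$.

If $\rho>N^{1/10}$, take $U_1=U_2=0$ and $T'=T$. The first case in the proof of Lemma 3, with $\bar U=0$ and weight one, does not use the restriction on $\rho$. Now $N_1/|t|\ge N^{1/10}$ for all $|t|\le N$. Hence $|f(t)|\lesssim N^{-3/2}$ on the whole range $t_0\le|t|\le N$, and the result follows from (21) and (26). ∎
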